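# Uniformly Stable Hierarchical Basis Preconditioners for Spatially Adaptive Sparse Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric $H_0^1$-elliptic problems on the unit cube in dimension $d>1$, discretized by $N$ hierarchical $d$-linear hat functions on a spatially adaptive sparse grid. The grid is only required to contain the ancestors of its points. We construct an additive Schwarz preconditioner whose condition number is bounded in terms of $d$ and the ellipticity constants. After a set-up phase, it is applied in $O(N)$ operations for $d\le 3$ and in $O(NL^{d-3})$ operations for $d>3$, where $L$ is the finest level. For $d\ge3$ we also exhibit grids with at most $2L^3$ points on which every additive Schwarz method with tensor-product subspaces has condition number at least $c\,2^L$.

## 1. Introduction

Let $\phi_y$ be the tensor-product Faber–Schauder function, or hierarchical basis (HB) function, attached to a dyadic point $y\in(0,1)^d$, and let $I_y$ be its support. A finite nonempty set $X$ of such points is called *monotone* if $y\in X$ and $I_{y'}\supset I_y$ imply $y'\in X$. These are the grids produced by the usual spatially adaptive refinement of sparse grids [4]. We look for preconditioners for Galerkin discretizations in
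$$S_X=\operatorname{span}\{\phi_y:\ y\in X\}$$
that work uniformly in $X$, without any grading condition.

If $X$ consists of complete dyadic blocks, then $S_X$ is a generalized sparse grid space, and much is known. Oswald [12], sharpening [8], showed that the diagonally scaled HB has condition number of order $k^{d-1}2^{k(d-1)/d}$ on the standard sparse grid of level $k$. Bounded condition numbers are obtained by passing to prewavelets [9], see also [7].

This remedy is lost under spatial adaptivity, because prewavelets and hat functions with the same indices no longer span the same space, as noted in [10]. One can work in adaptive wavelet spaces instead [15], but this changes the Galerkin problem. Multilevel solvers based on the HB were developed in [3, 6, 14]. We know of no earlier convergence bound for an efficient solver that is uniform over all monotone $X$.

Our construction is as follows. In one variable, subtract from each hat function one half of its parent, and let $\psi_y$ denote the tensor products of the resulting functions. They form another basis of $S_X$. Group them by the corners of the boxes $I_y$:
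$$S_X=\sum_x V_x,\qquad V_x=\operatorname{span}\{\psi_y:\ y\in X,\ x\text{ is a corner of }I_y\}.\tag{1}$$
Each basis function occurs in exactly $2^d$ groups, so (1) defines an overlapping block Jacobi method.

Let $\|\cdot\|$ be the energy norm, and let $b_x$ be positive definite quadratic forms on the $V_x$. By additive Schwarz theory (see [8]), the preconditioned system has condition number $C_X/c_X$. Here $C_X$ is the best constant in
$$\Big\|\sum_x v_x\Big\|^2\le C_X\sum_x b_x(v_x),\qquad v_x\in V_x,\tag{2}$$
and $c_X$ is the best constant in
$$c_X\min_{u=\sum v_x}\ \sum_x b_x(v_x)\le\|u\|^2,\qquad u\in S_X.\tag{3}$$

After preparations in Section 2, we bound $C_X$ and $c_X^{-1}$ independently of $X$ in Sections 3 and 4. The dimensions of the $V_x$ are not bounded, and Section 5 provides fast solvers for the local problems. Section 6 shows that for $d\ge3$ tensor-product subspaces cannot replace the $V_x$. The results are collected as two theorems in Section 7.

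## 2. Notation and auxiliary facts

Generic positive constants $c,C$, and those implied by $\approx$ and $O(\cdot)$, depend only on $d$ unless stated otherwise. In univariate estimates they are absolute. Generic constants $C_0$ are always absolute.

### 2.1 Modified Faber–Schauder functions

A dyadic point $y=(2i+1)2^{-l}\in(0,1)$ has level $l(y)=l$, and we put $l(0)=l(1)=0$. Set
$$h_y=2^{-l(y)},\qquad I_y=[y-h_y,y+h_y],\qquad \phi_y(t)=(1-|t-y|/h_y)_+ .$$
For $y\ne1/2$, the parent $\hat y$ is the point for which $I_y$ is one half of $I_{\hat y}$. Note that
$$\phi_{y'}\text{ is linear on }I_y\text{ unless }I_{y'}\subset I_y.\tag{4}$$
We define
$$\psi_{1/2}=\phi_{1/2},\qquad \psi_y=\phi_y-\tfrac12\phi_{\hat y}\quad(y\neq1/2).$$
This is a lifting step in the sense of [17]. It gives $\int\psi_y=0$ for $y\ne1/2$.

All expansions below are finite. If $u=\sum z_y\psi_y$, then the HB coefficients of $u$ are $u_y=z_y-\frac12(z_{y^-}+z_{y^+})$, where $y^\pm$ are the children of $y$. We have
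$$\|u'\|_{L_2}^2=2\sum_y h_y^{-1}u_y^2,\qquad \sum_y h_y^{-1}\Big(\frac{z_{y^-}+z_{y^+}}2\Big)^2\le\frac14\sum_y h_y^{-1}z_y^2 .$$
Hence
$$\|u'\|_{L_2}^2\approx\sum_y h_y^{-1}z_y^2.\tag{5}$$

In $d$ variables, $\phi_y$, $\psi_y$ and $I_y$ are defined as products. We write $N=|X|$ and $L=\max\{l(y_i):y\in X,\ 1\le i\le d\}$. Since $X$ is monotone, $\{\psi_y\}_{y\in X}$ is a basis of $S_X$. The transformation to the HB is done one direction at a time and costs $O(N)$ operations.

### 2.2 Energy norms

We work with the norms
$$\|u\|_\gamma^2=\sum_{\sigma\in\{0,1\}^d}\gamma_\sigma\|\partial^\sigma u\|_{L_2}^2,\qquad \gamma_\sigma\ge0,\quad\gamma\ne0.\tag{6}$$
They include the $L_2$ norm, the norm $\|u\|_{H_0^1}=\|\nabla u\|_{L_2}$, and the energy norms of reaction–diffusion problems with constant diagonal coefficients.

As in [9], we pass from one to $d$ variables by *tensorization*: the norm of a tensor product of bounded maps between inner product spaces is the product of their norms. Thus a univariate linear map that is bounded for both $\sigma=0$ and $\sigma=1$ yields a bound $C_0^d$ for each term of (6). Summation gives the same bound for every $\gamma$.

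### 2.3 Norms of functions attached to a corner

Fix a dyadic point $x\in[0,1]$. Let $Z_x=\mathbb Z$ for $0<x<1$, $Z_0=\{m\ge0\}$, $Z_1=\{m\le0\}$, and
$$h_{x,m}=2^{-l(x)-|m|},\qquad m\in Z_x.$$
The points $y$ for which $x$ is an endpoint of $I_y$ are
$$y_n=x+\operatorname{sgn}(n)h_{x,n},\qquad n\in Z_x\setminus\{0\}.$$

We introduce functions with a unit jump at $x$. For $n\ne0$, let $\theta_{x,n}$ vanish outside $I_{y_n}$ and be linear on both halves of this interval. Its values at $x$, at $y_n$ and at the other endpoint are $\operatorname{sgn}(n)$, $-\frac12\operatorname{sgn}(n)$ and $0$. Further, let
$$\theta_{x,0}(t)=\tfrac12\operatorname{sgn}(t-x)\phi_x(t)\quad(0<x<1),\qquad\theta_{0,0}(t)=1-t,\qquad\theta_{1,0}(t)=-t.$$
Comparing values at the breakpoints gives
$$\psi_{y_n}=\operatorname{sgn}(n)\,\big(\theta_{x,n-\operatorname{sgn}(n)}-\theta_{x,n}\big).\tag{7}$$
For interior $x$, telescoping in (7) approximates $\theta_{x,0}$ in $L_2$ by refinement on either side of $x$. So the $\psi_y$ are not stable in $L_2$. The groups in (1) are designed to absorb this defect.

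Let $K_x$ be the space of finitely supported sequences on $Z_x$ with sum zero, and set $\Theta_x\alpha=\sum_m\alpha_m\theta_{x,m}$. By (7), $\sum_nz_n\psi_{y_n}=\Theta_x\alpha$, where
$$\alpha_m=z_{m+1}-z_m\ \ (m>0),\qquad\alpha_0=z_1-z_{-1},\qquad\alpha_m=z_m-z_{m-1}\ \ (m<0).\tag{8}$$
Missing coefficients are read as zero. The map $z\mapsto\alpha$ is a bijection onto $K_x$, with inverse
$$z_n=-\sum_{m\ge n}\alpha_m\ \ (n>0),\qquad z_n=\sum_{m\le n}\alpha_m\ \ (n<0).\tag{9}$$
We claim that
$$\|(\Theta_x\alpha)^{(\sigma)}\|_{L_2}^2\approx\sum_m h_{x,m}^{1-2\sigma}\alpha_m^2,\qquad\alpha\in K_x,\quad\sigma=0,1.\tag{10}$$

For $\sigma=1$, this follows from (5) and
$$\sum_n2^{|n|}z_n^2\approx\sum_m2^{|m|}\alpha_m^2.\tag{11}$$
One half of (11) is clear from (8). The other follows from (9) and Young's convolution inequality.

For $\sigma=0$, we drop the index $x$ and compute, for $n\ge1$,
$$\int\theta_n=0,\qquad\int(t-x)\theta_n(t)\,dt=-\tfrac13h_n^2,\qquad\|\theta_n\|_{L_2}^2=\tfrac13h_n.\tag{12}$$
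If $1\le m<n$, then $\theta_m$ has slope $-3/(2h_m)$ on the support of $\theta_n$, so $(\theta_m,\theta_n)=h_n^2/(2h_m)$. The Gram matrix of the normalized $\theta_n$, $n\ge1$, is therefore
$$\tfrac32\big(\tau^{|m-n|}\big)_{m,n}-\tfrac12\,\mathrm{Id},\qquad \tau=2^{-3/2}.$$
The symbol of this Toeplitz matrix is bounded, and its minimum is $\frac32\frac{1-\tau}{1+\tau}-\frac12>\frac15$. The same holds for $n\le-1$, and the two families are mutually orthogonal. Finally, integrating $\Theta_x\alpha$ over $I_{y_1}$ (over $I_{y_{-1}}$ if $x=1$) removes all terms except $\alpha_0\theta_0$. This gives $h_0\alpha_0^2\le16\|\Theta_x\alpha\|_{L_2}^2$, and (10) follows.

For a dyadic point $x\in[0,1]^d$, define $y_n$ coordinatewise, and $K_x$ and $\Theta_x$ as tensor products. By a *line* we always mean an axis-parallel line in $\mathbb Z^d$. Then $K_x$ consists of the finitely supported arrays on $\prod_iZ_{x_i}$ all of whose line sums vanish. Put
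$$|\alpha|_x^2=\sum_m w_x(m)\alpha_m^2,\qquad w_x(m)=\sum_\sigma\gamma_\sigma\prod_{i=1}^dh_{x_i,m_i}^{1-2\sigma_i}.\tag{13}$$
Tensorization of (10) yields
$$C_0^{-d}|\alpha|_x^2\le\|\Theta_x\alpha\|_\gamma^2\le C_0^d|\alpha|_x^2,\qquad\alpha\in K_x.\tag{14}$$
In the next two sections we take $\|\cdot\|=\|\cdot\|_\gamma$ and $b_x(\Theta_x\alpha)=|\alpha|_x^2$.

## 3. Upper estimates: $C_X$

It suffices to prove the univariate inequalities
$$\Big\|\Big(\sum_x\Theta_x\alpha_x\Big)^{(\sigma)}\Big\|_{L_2}^2\le C\sum_{x,m}h_{x,m}^{1-2\sigma}\alpha_{x,m}^2,\qquad\alpha_x\in K_x,\quad\sigma=0,1.\tag{15}$$
The case $\sigma=1$ follows from (5) and (11), since only two points $x$ contribute to the coefficient of any $\psi_y$.

For $\sigma=0$, collect the terms by level:
$$g_k=\sum_{l(x)+|m|=k}\alpha_{x,m}\theta_{x,m},\qquad k\ge0.$$
The function $g_k$ is piecewise linear, possibly discontinuous, on the partition of step size $2^{-k}$. At most three of its terms overlap, so
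$$\|g_k\|_{L_2}^2\le C\,2^{-k}\sum_{l(x)+|m|=k}\alpha_{x,m}^2.$$
Let $j<k$. On each $I_y$ with $l(y)=k$, the function $g_k$ has mean zero and $g_j$ is linear. Subtracting the local means of $g_j$ and using the inverse inequality for its piecewise derivative, we get
$$|(g_j,g_k)|\le C\,2^{j-k}\|g_j\|_{L_2}\|g_k\|_{L_2}.$$
Thus $\|\sum g_k\|_{L_2}^2\le C\sum\|g_k\|_{L_2}^2$, which proves (15). Tensorization gives
$$C_X\le C_0^d.\tag{16}$$

## 4. Lower estimates: $c_X$

Since $S_X$ is not a tensor-product space, tensorizing an arbitrary stable univariate decomposition would lead outside $S_X$. We need one in which each hat function contributes only to itself and its ancestors.

Let $u$ be a univariate HB polynomial, and let $\Pi_yu$ be its $L_2(I_y)$ projection onto the linear polynomials. For an endpoint $x$ of $I_y$, put
$$z_{y,x}(u)=(\Pi_yu)(x)-u(x),\qquad\text{and set}\qquad T_xu=\sum_{y:\ x\in\partial I_y}z_{y,x}(u)\,\psi_y.$$
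The first term of $z_{y,x}$ is a functional of Scott–Zhang type [16]. By (4),
$$T_x\phi_{y'}\in\operatorname{span}\{\psi_y:\ x\in\partial I_y,\ I_y\supset I_{y'}\}.\tag{17}$$

The two functionals that belong to $y$ add up to
$$z_y(u)=h_y^{-1}\int_{I_y}u\ -u(y-h_y)-u(y+h_y).$$
By (4), $z_y(\psi_y)=z_y(\phi_y)=1$, and $z_y(\psi_{y'})=0$ if $I_{y'}\not\subset I_y$. If $I_{y'}\subsetneq I_y$, then $\psi_{y'}$ is supported in $I_y$, vanishes at its endpoints and has mean zero, so again $z_y(\psi_{y'})=0$. Consequently,
$$\sum_xT_xu=u.\tag{18}$$

Write $T_xu=\Theta_x\alpha_x$. The point value $u(x)$ is unbounded in $L_2$, but it cancels in the differences (8), and it is zero if $x\in\{0,1\}$. To see what remains, let $Q_k$ be the $L_2$ projection onto the discontinuous piecewise linear functions of step size $2^{-k}$, and let $Q_{-1}=0$. The functions $u_k=(Q_k-Q_{k-1})u$, extended by zero, are the blocks of Alpert's multiwavelet expansion [1]. We have
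$$(\Pi_{y_n}u)(x)=(Q_{l(x)+|n|-1}u)(x\pm),\qquad \pm n>0,$$
and $Q_{l(x)-1}u$ is continuous at $x$. Hence (8) gives, with $k=l(x)+|m|$,
$$\alpha_{x,m}=\begin{cases}u_k(x+),&m>0,\\ u_k(x+)-u_k(x-),&m=0,\\ -u_k(x-),&m<0.\end{cases}$$
Each one-sided nodal value of $u_k$ occurs at most once. Therefore
$$\sum_{x,m}h_{x,m}^{1-2\sigma}\alpha_{x,m}^2\le C\sum_k4^{\sigma k}\|u_k\|_{L_2}^2\le C\|u^{(\sigma)}\|_{L_2}^2,\qquad\sigma=0,1.\tag{19}$$
For $\sigma=0$, the last step is orthogonality. For $\sigma=1$, let $v_j$ be the HB block of $u$ of level $j$. Then $u_k=(Q_k-Q_{k-1})\sum_{j\ge k}v_j$, so
$$2^k\|u_k\|_{L_2}\le\sum_{j\ge k}2^{k-j}\|v_j'\|_{L_2}.$$
Young's inequality and the orthogonality of the $v_j'$ complete the proof of (19).

In $d$ variables, set $T_x=T_{x_1}\otimes\dots\otimes T_{x_d}$. By (17) and the monotonicity of $X$, this operator maps $S_X$ into $V_x$. By (18), $u=\sum_xT_xu$. Tensorization of (19) gives $\sum_xb_x(T_xu)\le C_0^d\|u\|_\gamma^2$, that is,
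$$c_X^{-1}\le C_0^d.\tag{20}$$

## 5. Cost estimates

We count arithmetic operations, performed exactly.

### 5.1 The local problems

Call a finite set $G\subset\mathbb Z^p$ *solid* if with each $m$ it contains all lattice points of the box spanned by $0$ and $m$. For a corner $x$ with $V_x\ne\{0\}$, let
$$\Omega_x=\{n:\ y_n\in X\},\qquad L_x=\max_{n\in\Omega_x}|n|_\infty\le L,$$
where all entries of $n$ are nonzero. Let $G_x$ be the smallest solid set containing $\Omega_x$. By monotonicity, $\Omega_x$ is the set of points of $G_x$ without zero coordinates. The other points of $G_x$ arise from these by replacing some entries $\pm1$ by $0$. Thus
$$\sum_x|G_x|\le2^d\sum_x|\Omega_x|=4^dN.\tag{21}$$

Let $K(G)$ be the space of arrays supported in $G$ with vanishing line sums. The tensorized formulas (8) and (9) show that $V_x=\Theta_xK(G_x)$. They also convert an array into $\psi$-coefficients in $O(|G_x|)$ operations. Let $E_x$ be the matrix of this conversion.

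For a positive definite quadratic form $q$ on a subspace $U\subset\mathbb R^G$, the *solution operator* $P$ maps $f\in\mathbb R^G$ to the minimizer of $q(\alpha)-2f^T\alpha$ over $U$. It is symmetric and positive semidefinite, with range $U$. In the $\psi$-basis, the additive Schwarz preconditioner is
$$\sum_xE_xP_xE_x^T,\tag{22}$$
where $P_x$ is the solution operator of the chosen form on $K(G_x)$.

From now on we fix $x$ and write $G=G_x$, $R=L_x$. We need two tools.

The first is the capacitance matrix method [5]. Let the rows of $M$ represent the sums along $r$ distinct lines. Lagrange multipliers show that the solution operator of $q$ on $U\cap\ker M$ is
$$f\mapsto P(f-M^T\lambda),\qquad\text{where}\quad MPM^T\lambda=MPf.\tag{23}$$
The system for $\lambda$ is consistent, and any solution may be used. We compute and factorize $MPM^T$ in the set-up phase, by Cholesky's method with zero pivots skipped. Then (23) costs two applications of $P$ and $O(|G|+r^2)$ further operations.

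The second tool is a counting estimate. If $H\subset[-R,R]^p$ is solid, $p\ge2$ and $i\ne j$, then
$$\big|\{m\in H:\ |m_i|=|m_j|\}\big|^2\le16\,(2R+1)^{p-2}|H|.\tag{24}$$
For $p=2$, suppose that $\nu$ different values of $|m_i|$ occur in this set. Then it has at most $4\nu$ points, while $|H|\ge\nu^2$ by solidity. The general case follows by applying the Cauchy–Schwarz inequality to the planar sections.

### 5.2 General weights

Consider the form (13). First impose the constraints on those lines, of any direction $i$, whose points in $G$ all satisfy $|m_i|<\min_{j\ne i}|m_j|$. These lines are pairwise disjoint in $G$, and the form is diagonal. So the resulting solution operator costs $O(|G|)$.

By solidity, any other line meeting $G$ contains a point of $G$ with $|m_i|=|m_j|$ for some $i\ne j$. By (24), the number $r$ of these lines satisfies $r^2\le C|G|R^{d-2}$. Also $r\le CR^{d-1}$. Imposing them by (23), we obtain $P_x$ with
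$$\text{application cost }O(|G|R^{d-2}),\qquad\text{set-up cost }O(r|G|+r^3)=O(|G|R^{2d-3}).\tag{25}$$

### 5.3 The $H_0^1$ norm: splitting into shells

For the $H_0^1$ norm, one more dimension can be removed. Put
$$s_i=l(x_i),\qquad\bar s=\max_is_i,\qquad\mu(m)=\max_i(s_i+|m_i|)\ge\bar s.$$
Up to a factor between $1$ and $d$, the weight in (13) equals
$$w(m)=2^{2\mu(m)-|m|_1-|s|_1}.$$
We write $|\alpha|^2=\sum w(m)\alpha_m^2$.

For $k>\bar s$, let $k_i=k-s_i\ge1$ and $B_k=\{\mu\le k\}=\prod_i[-k_i,k_i]$. The *order* of $m\in B_k$ is the number of indices $i$ with $|m_i|=k_i$. A *$k$-edge* is a line that meets $G\cap B_k$ and has $|m_i|=k_i$ for at least two of its fixed coordinates. A line is a $k$-edge for at most one $k$. There are no edges if $d=2$, and at most $CR^{d-3}$ edges for each $k$ if $d\ge3$.

Given $\alpha\in K(G)$, we construct a truncation $\alpha^k$ in three steps.

1. Move each entry of $\alpha$ to the nearest point of $B_k$, adding entries that land on the same point. By solidity, the support stays in $G$. The line sums remain zero, because the preimage of a line is a union of lines.
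2. The points of order two form quadruples, in which $m_i=\pm k_i$, $m_j=\pm k_j$, and the other coordinates are fixed. If a quadruple lies in $G$, subtract from its entries a multiple of the pattern $\operatorname{sgn}(m_im_j)$ so that one entry becomes zero. Every other quadruple already has a zero entry.
3. Set all entries at points of order three or more to zero.

Then $\alpha^k$ is supported in $G\cap B_k$ and agrees with $\alpha$ on $\{\mu<k\}$. Steps 2 and 3 change line sums only on $k$-edges. We claim that
$$\sum_{k>\bar s}\ \sum_{\mu(m)=k}w(m)(\alpha_m^k)^2\le C|\alpha|^2.\tag{26}$$

Let $m$ have order one, with $|m_i|=k_i$. Denote by $m^{(t)}$ the point obtained by increasing $|m_i|$ by $t$. Then $\alpha^k_m=\sum_{t\ge0}\alpha_{m^{(t)}}$ and $w(m^{(t)})=2^tw(m)$. Hence
$$w(m)(\alpha_m^k)^2\le C\sum_{t\ge0}2^{-t/2}\,w(m^{(t)})\,\alpha_{m^{(t)}}^2.$$
The pair $(m^{(t)},t)$ determines $m$ and $k$. So the points of order one contribute at most $C|\alpha|^2$ to (26).

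Next consider a quadruple, and let $w_*$ be the common weight of its points. They are the corners of a rectangle. Its sides are not $k$-edges, so the sum of $\alpha^k$ along each side is zero. The inner points of a side have order one, and one at distance $t$ from the nearer corner has weight $2^tw_*$. By the Cauchy–Schwarz inequality, the two corners $m',m''$ of a side satisfy
$$w_*(\alpha^k_{m'}+\alpha^k_{m''})^2\le2\sum_{m\text{ inner point of the side}}w(m)(\alpha^k_m)^2.$$
One corner entry is zero, so these four inequalities bound all corner entries. A point of order one lies on at most $d-1$ such sides, and (26) follows.

Define the shells
$$\Sigma_k=\{m\in G:\ k-1\le\mu(m)\le k\},\qquad\bar s<k\le1+\max_G\mu.$$
Let $U_k$ consist of the arrays supported in $\Sigma_k$ whose sums vanish on all lines other than the $(k-1)$-edges and the $k$-edges. There are no $\bar s$-edges. With $\alpha^{\bar s}=0$, we have
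$$\alpha=\sum_k(\alpha^k-\alpha^{k-1}),\qquad\alpha^k-\alpha^{k-1}\in U_k,\qquad\sum_k|\alpha^k-\alpha^{k-1}|^2\le C|\alpha|^2,$$
where the estimate comes from (26). On $U=\sum_kU_k$, define
$$q(\alpha)=\min\Big\{\sum_k|\eta_k|^2:\ \eta_k\in U_k,\ \sum_k\eta_k=\alpha\Big\}.$$
Each point lies in at most two shells, so
$$\tfrac12|\alpha|^2\le q(\alpha)\le C|\alpha|^2,\qquad\alpha\in K(G)\subset U.\tag{27}$$

We take $b_x(\Theta_x\alpha)=q(\alpha)$. The solution operator of $q$ on $U$ is $P=\sum_kP^{(k)}$, where $P^{(k)}$ is the solution operator of $|\cdot|^2$ on $U_k$. The subspace $K(G)$ is obtained from $U$ by imposing the edge sums, which we do by (23). For $d=2$ there is nothing to impose.

For $d\ge3$, order the edges by $k$. The symmetric matrix $MP^{(k)}M^T$ has nonzero rows only for $(k-1)$-edges and $k$-edges. Thus $MPM^T$ has bandwidth $O(R^{d-3})$, and its order is at most $d|G|$. Factorizing it costs $O(|G|R^{2d-6})$, and each subsequent solve costs $O(|G|R^{d-3})$.

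### 5.4 The shell problems

It remains to apply $P^{(k)}$. In this subsection all lines are intersected with $\Sigma_k$. Call a coordinate of $m\in B_k$ *outer* if $|m_i|\ge k_i-1$. An outer coordinate has at most four possible values, and $\Sigma_k$ consists of the points of $G\cap B_k$ with at least one outer coordinate. We impose the constraints defining $U_k$ in three rounds.

*Round 1: lines with no outer fixed coordinate.* A point of such a line has exactly one outer coordinate, namely the direction of the line. These lines are therefore pairwise disjoint, and the solution operator costs $O(|\Sigma_k|)$.

*Round 2: short lines.* Suppose that a line has direction $i$ and exactly one outer fixed coordinate $j$. Call it *short* if its points all satisfy $|m_i|<|m_p|$ for every $p\notin\{i,j\}$. Assign to it the plane through it with directions $i$ and $j$.

Any point $m$ of a short line determines this plane. Indeed, if $m$ has two outer coordinates, they are $i$ and $j$. If it has only one, this is $j$, and $i$ is the unique index $p\ne j$ minimizing $|m_p|$. By the same rule, all short lines meeting a given line of Round 1 have the same plane. At most eight short lines are assigned to any plane.

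Hence each connected component of the intersection graph of the lines from Rounds 1 and 2 contains at most eight short lines. The problem decouples over these components. Using (23) with $r\le8$ on each of them, we again obtain the cost $O(|\Sigma_k|)$.

*Round 3: the remaining constraints.* There are none if $d=2$. For $d\ge3$, their number $r$ satisfies
$$r^2\le C|\Sigma_k|R^{d-3},\qquad r\le CR^{d-2}.\tag{28}$$
The second bound holds because each remaining line has an outer fixed coordinate. For the first, we distinguish two cases.

- The number of lines with two or more outer fixed coordinates is at most $\min(CR^{d-3},d|\Sigma_k|)$.
- A line with exactly one outer fixed coordinate $j$ lies in one of at most $4d$ sections $\{m\in G\cap B_k:m_j=\text{const}\}\subset\Sigma_k$. These are solid sets in $\mathbb Z^{d-1}$. If the line has direction $i$ and is not short, it contains a point with $|m_i|=|m_p|$ for some $p\notin\{i,j\}$. So (24) applies in dimension $d-1$.

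This proves (28). By (23), the operator $P^{(k)}$ costs $O(|\Sigma_k|R^{d-3})$, after a set-up of cost $O(r|\Sigma_k|+r^3)=O(|\Sigma_k|R^{2d-5})$.

Forming the band matrix of Section 5.3 takes $O(R^{d-3})$ applications of each $P^{(k)}$. Since $\sum_k|\Sigma_k|\le2|G|$, the solution operator $P_x$ of $q$ on $K(G)$ has, for all $d>1$,
$$\text{application cost }O\big(|G|R^{(d-3)_+}\big),\qquad\text{set-up cost }O\big(|G|R^{(2d-5)_+}\big).\tag{29}$$

## 6. Estimates for splittings of product type

A subspace of $S_X$ is of *product type* if it is contained in $\operatorname{span}\{\phi_y:y\in Y_1\times\dots\times Y_d\}$ for some product set $Y_1\times\dots\times Y_d\subset X$. The HB coefficients of a tensor product are the products of those of its factors. Hence every tensor-product space contained in $S_X$ is of product type. This covers single HB functions, nodal functions and tensor-product wavelets, as well as uniform and nonuniform full subgrids.

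Let $d\ge3$ and $L\ge2$. Set $Y^\pm=\{\frac12\}\cup\{\frac12\pm2^{-l}:2\le l\le L\}$ and
$$X_L=\big((Y^+\times Y^+)\cup(Y^-\times Y^-)\big)\times Y^+\times\{\tfrac12\}^{d-3}.\tag{30}$$
This grid is monotone and has at most $2L^3$ points. Write $\theta_m=\theta_{1/2,m}$, and put
$$f^\pm=\theta_0-\theta_{\pm(L-1)},\qquad\chi(t_3,\dots,t_d)=\phi_{1/2+2^{-L}}(t_3)\prod_{i>3}\phi_{1/2}(t_i).$$
By (7), $f^\pm\in S_{Y^\pm}$. By (10) and (12),
$$\|f^\pm\|_{L_2}\le C,\qquad\|f^+-f^-\|_{L_2}^2\le C2^{-L},\qquad\|(f^\pm)'\|_{L_2}^2\le C2^L.$$
Also $\|\chi\|_{L_2}^2\approx2^{-L}$ and $\|\partial_3\chi\|_{L_2}^2\approx\|\nabla\chi\|_{L_2}^2\approx2^L$. Therefore
$$u=(f^+\otimes f^+-f^-\otimes f^-)\otimes\chi\in S_{X_L},\qquad\|u\|_{H_0^1}^2\le C.\tag{31}$$

Let $u=\sum_ju_j$ be any decomposition with respect to subspaces of product type. Let $u^+$ be the sum of those $u_j$ whose product set contains a point with $y_1,y_2>1/2$. By (30), these product sets have $Y_1,Y_2\subset Y^+$.

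It follows that $u^+$ and $f^+\otimes f^+\otimes\chi$ have no HB coefficients at points with $y_1<1/2$ or $y_2<1/2$. At points with $y_1,y_2>1/2$, both have the same coefficients as $u$. Each term of their difference thus has the factor $\phi_{1/2}$ in the first or second variable. Since $\theta_0$ is orthogonal to $\phi_{1/2}$,
$$(\partial_3u^+,\ \theta_0\otimes\theta_0\otimes\partial_3\chi)=(f^+,\theta_0)^2\,\|\partial_3\chi\|_{L_2}^2.$$
By (12), $(f^+,\theta_0)=\frac1{12}-\frac134^{-L}\ge\frac1{16}$. We conclude that
$$\|u^+\|_{H_0^1}^2\ge c\,2^L.\tag{32}$$

## 7. Summary

For $\beta\in\mathbb N^d$, let $N_\beta$ be the number of points $y\in X$ with $(l(y_1),\dots,l(y_d))=\beta$. A complete block has $N_\beta=2^{|\beta|_1-d}$.

**Theorem 1.** *Let $d>1$, and let $X$ be a monotone grid with $N$ points and finest level $L$.*

*(a) For every norm (6), the additive Schwarz method for the splitting (1) with exact local solves has condition number at most $C_0^d$, where $C_0$ is absolute. A bound of the same form holds for the variant with the local forms (13). This variant costs $O(NL^{d-2})$ operations per application, after a set-up of cost $O(NL^{2d-3})$.*

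*(b) There is a symmetric positive definite preconditioner $B_X$, depending only on $X$, such that*
$$\kappa(B_XA_X)\le C\,a_1/a_0$$
*whenever $A_X$ is the HB stiffness matrix of a symmetric bilinear form with $a_0\|u\|_{H_0^1}^2\le a(u,u)\le a_1\|u\|_{H_0^1}^2$ on $S_X$, $a_0>0$. Its operation counts are:*

| | application | set-up |
|---|---|---|
| $d=2$ | $O(N)$ | $O(N)$ |
| $d=3$ | $O(N)$ | $O(NL)$ |
| $d\ge4$ | $O(NL^{d-3})$ | $O(NL^{2d-5})$ |

*All constants depend only on $d$.*

*(c) For $d\ge4$, the cost of applying $B_X$ is also at most*
$$C\sum_{\beta:\ N_\beta>0}N_\beta\,\rho_\beta^{\,2d-3},\qquad\rho_\beta=\log_2\big(2^{|\beta|_1}/N_\beta\big).\tag{33}$$
*This is $O(N)$ for all generalized sparse grids. It is also $O(N)$, with a constant depending on $d$ and $\varepsilon>0$, if for some integer $J\ge d$ the blocks with $|\beta|_1\le J$ are complete and the others satisfy $N_\beta\le2^{J-\varepsilon(|\beta|_1-J)}$.*

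**Theorem 2.** *Let $d\ge3$ and $L\ge2$, and consider the $H_0^1$ inner product on $S_{X_L}$, where $X_L$ is the grid (30) with at most $2L^3$ points.*

*(a) Every additive Schwarz method whose subspaces are of product type has condition number at least $c\,2^L$, whatever local forms are used.*

*(b) The error propagation operator $E$ of any sequence of $\nu$ exact corrections in such subspaces satisfies $\|E\|\ge1-C(\nu2^{-L})^{1/2}$.*

Let us first relate these statements to earlier work. Theorem 1 extends the bounded condition numbers known for grids made of complete blocks [7, 9] to all monotone grids, without changing the discretization space. The HB method of [8, 12], additive methods for generating systems of nodal functions, and prewavelet methods all use subspaces of product type. By Theorem 2, no choice or scaling of such subspaces can achieve this extension for $d\ge3$.

For the forms (6), the stiffness matrix on a monotone grid can be applied in $O(N)$ operations by the unidirectional algorithm [2, 11]. So for $d\le3$, after the set-up, preconditioned conjugate gradients reduce the energy error in the discrete Poisson problem by a factor $\delta<1/2$ in $O(N\log(1/\delta))$ operations on every monotone grid.

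**Proof of Theorem 1.** The condition number bounds in (a) follow from (14), (16) and (20), and the costs from (21) and (25).

For (b), let $B_X$ be the matrix (22), transformed to the HB, with the local forms $q$ of Section 5.3. The condition number bound follows from (16), (20) and (27), and the costs from (21) and (29).

For (c), use $|G_x|\le(2L_x+1)^d$ in (29). The application cost is then at most $C\sum_xL_x^{2d-3}$. For each corner $x$, choose $y\in X$ and $i$ such that $x$ is a corner of $I_y$ and $l(y_i)-l(x_i)=L_x$. Assign $x$ to the level vector $\beta$ of $y$.

At most $2^dN_\beta$ corners are assigned to $\beta$. Those with $L_x=r$ have $l(x_j)<\beta_j$ for all $j$, and $l(x_i)=\beta_i-r$ for some $i$. There are at most $C2^{|\beta|_1-r}$ such points. The corners assigned to $\beta$ therefore contribute at most
$$2^dN_\beta\rho_\beta^{2d-3}+C\sum_{r>\rho_\beta}2^{|\beta|_1-r}r^{2d-3}\le CN_\beta\rho_\beta^{2d-3}.$$
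This proves (33).

Complete blocks have $\rho_\beta=d$, so together they contribute $O(N)$. Under the last hypothesis in (c), we have $N\ge cJ^{d-1}2^J$. A nonempty block with $|\beta|_1=J+j$, $j\ge1$, has $\rho_\beta\ge(1+\varepsilon)j$, and hence
$$N_\beta\rho_\beta^{2d-3}=2^{J+j-\rho_\beta}\rho_\beta^{2d-3}\le C_\varepsilon2^{J-\varepsilon j/2}.$$
There are at most $(J+j)^{d-1}$ such blocks. Summation over $j$ gives the bound $C_\varepsilon N$. $\square$

**Proof of Theorem 2.** For (a), apply the analogue of (3) to the function $u$ in (31). Then apply the analogue of (2) to the partial sum $u^+$ of the minimizing decomposition. By (31) and (32), the condition number is at least $\|u^+\|_{H_0^1}^2/\|u\|_{H_0^1}^2\ge c\,2^L$.

For (b), we may assume that $\|E\|<1$. Start the iteration with the error $v=(\mathrm{Id}-E)^{-1}u$, and let $u_1,\dots,u_\nu$ be the successive corrections. Their sum is $v-Ev=u$. Each is an orthogonal projection of the current error, so $\sum_j\|u_j\|_{H_0^1}^2\le\|v\|_{H_0^1}^2$. By (31) and (32),
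$$c\,2^L\le\|u^+\|_{H_0^1}^2\le\nu\|v\|_{H_0^1}^2\le C\nu\,(1-\|E\|)^{-2}.\qquad\square$$

Several questions remain open. We do not know whether the factor $L^{d-3}$ can be removed on all grids for $d\ge4$, or whether the set-up can be made linear for $d=3$. Both questions concern only the local problems of Section 5. Our condition number bounds grow exponentially with $d$, in contrast to the dimension-independent bounds obtained in [7] for grids without spatial adaptivity. We have also not analyzed rounding errors in the local solvers.
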